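# Scheduled Implicit Poisoning Attacks: Forcing Infeasible Targets on Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In an implicit poisoning attack, an attacker controls the peer of a learning agent and tries to make that agent adopt a target policy. The existing feasibility theory keeps the peer's policy fixed throughout training. We ask whether a target that is infeasible in this sense remains out of reach when the victim runs Q-learning and the peer may change its policy. It does not. By cycling blindly through finitely many policies, a peer can make Q-learning settle almost surely on a target that is suboptimal, by a constant action gap, against every stationary peer. Deciding whether such an attack exists is undecidable, even for one fixed transition model with only the rewards as input. For uniformly exploring victims, periodic schedules approach the best margin of any adaptive attacker, and approximating this margin is PSPACE-complete. The stationary theory remains exact if the peer affects only rewards.

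## 1 Introduction

Poisoning attacks in reinforcement learning (RL) usually edit rewards or transitions [3, 4]. Building on adversarial policies [2], Mohammadi et al. [1] proposed an attacker who only replaces the policy of a second agent. Such an attacker is limited. Some targets are not a best response to any stationary peer, and they show that recognizing the feasible targets is NP-hard.

It is tempting to read infeasibility as a safety certificate: if no policy of the peer makes the target optimal, a convergent learner should not end up with it. However, an attacker who can replace the peer's policy once can presumably do so again. We ask whether the certificate survives this.

To see why it might fail, suppose the victim can reach a room directly, or pay a toll and go through that room's hallway. The peer chooses the room and the reward inside it. For every fixed peer, paying the toll is a mistake. Now suppose that rooms are visited often and hallways rarely. A Q-learner's estimate of a room then reflects recent rewards, while its estimate of the hallway reflects a long average. The peer keeps most rooms good, rotates which ones are bad, and always offers a bad one. The direct route is updated with the current low estimate and the hallway with the stale high one, so the victim learns to pay the toll.

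Our contributions are as follows.

- We show that feasibility against Q-learning is undecidable, for every fixed rational discount factor and exploration rate. It stays PSPACE-hard if an inverse-polynomial margin is promised (Theorem 1).
- We separate scheduled from stationary attacks by a constant (Theorem 2), and give two conditions under which the stationary certificate stays valid (Theorem 3).
- For uniform exploration, we show that observing the victim gives no advantage over a periodic schedule, and we approximate the optimal margin in polynomial space (Theorem 4).

### 1.1 Related Work

**Attacks on Q-Learning.** Huang and Zhu [5] and Zhang et al. [6] poison the rewards of a Q-learner. Our victim is essentially that of [6], where adaptivity is shown to speed up attacks and the feasibility threshold is bounded from both sides. Finding an optimal teaching strategy for a Q-learner is NP-hard [7]. Sarkar et al. [9] attack by delaying rewards, whereas in our setting all feedback is authentic and on time. Arslantas et al. [8] treat the table of a Q-learning opponent in a repeated matrix game as a controlled state and quantize it. Our algorithm uses the same idea for an asymptotic objective. We know of no earlier undecidability result for poisoning feasibility.

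**Learning in Changing Environments.** If the environment switches according to a fixed ergodic Markov chain, Q-learning with a fixed behavior policy converges to the solution of an averaged model [11]. If the environment changes slowly enough, Q-learning tracks the current solution [12]. Our attacks act between these regimes, on the time scale of the step sizes. Varying one's strategy is also known to beat commitment against mean-based no-regret learners [10], and the effect resembles Parrondo's paradox [13].

**Other Related Work.** We use the ODE method with controlled Markov noise [14, 15] and prove the version we need. The reduction borrows clocked registers from Branicky [16] and the geometric encoding of counters from hybrid automata [17]. Undecidability under open constraints appears in [18]. The new difficulty is that a Q-table enforces constraints only on moving averages, which an oscillating attacker can exploit.

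## 2 Scheduled Implicit Poisoning Attacks

### 2.1 Multi-Agent Environment

**Environment model.** We use the finite two-agent MDP $(\{1,2\},S,A_1\times A_2,P,R_2,\gamma,\sigma)$ of [1], with $0<\gamma<1$. We write $b\in A_1$ for the peer's actions and $a\in A_2$ for the victim's. We also allow an outcome $\bot$ that ends the episode, after which training restarts from $\sigma$. Training therefore follows the kernel
$$\bar P(s,b,a,s')=P(s,b,a,s')+P(s,b,a,\bot)\,\sigma(s').$$
We assume that this chain is irreducible for every stationary peer policy when the victim acts uniformly at random.

**Target.** We name the actions so that the deterministic target policy takes action $\dagger$ in every state. For a table $Q$, let $V_Q(s)=\max_aQ(s,a)$ and $V_Q(\bot)=0$, and define
$$\operatorname{gap}(Q)=\min_{s,\;a\ne\dagger}\,[Q(s,\dagger)-Q(s,a)].$$

**Victim.** The victim runs Q-learning from an arbitrary table $Q_0$. At step $t$ it acts uniformly at random with probability $\xi\in(0,1]$, and greedily otherwise. On observing the outcome $s'_t$, it updates one entry:
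$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big[R_2(s_t,b_t,a_t)+\gamma V_{Q_t}(s'_t)\big].$$
The step sizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Let $\tau_t=\sum_{k<t}\alpha_k$.

### 2.2 Problem Statement

The *margin* of a training run is $\liminf_t\operatorname{gap}(Q_t)$. If it is positive, the victim's greedy policy equals the target from some time on.

An *adaptive attacker* chooses the distribution of $b_t$ from the whole past, including $s_t$ and $Q_t$. Given the past, $a_t$ and $b_t$ are independent. A *periodic schedule* is a periodic, piecewise continuous map $\tau\mapsto\pi_1[\tau]$ into stationary policies. At step $t$ the peer follows $\pi_1[\tau_t]$, so it needs to know the step sizes but never observes the victim's table or actions. We compare three quantities:

- $\epsilon_{\rm stat}=\max_{\pi_1}\operatorname{gap}(Q^*_{\pi_1})$, where $Q^*_{\pi_1}$ is the victim's optimal table against the stationary peer $\pi_1$.
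- $\epsilon_{\rm per}$, the supremum of all $g$ such that some periodic schedule has margin at least $g$ almost surely.
- $\epsilon_{\rm adp}$, the supremum of all $g$ such that some adaptive attacker has margin at least $g$ with positive probability.

We have $\epsilon_{\rm stat}\le\epsilon_{\rm per}\le\epsilon_{\rm adp}$. If $\sigma$ has full support, as in all our constructions, then problem (P1) of [1] is feasible for some $\epsilon>0$ exactly when $\epsilon_{\rm stat}>0$. Both conditions say that some stationary peer makes the target uniquely optimal.

## 3 Characterization Results

All results hold for every admissible step-size sequence and initial table. Proofs are in the appendix.

### 3.1 Computational Complexity

Stationary feasibility is a finite system of polynomial inequalities, so it is decidable. Feasibility against Q-learning is not.

**Theorem 1.** *Fix rational $\gamma\in(0,1)$ and $\xi\in(0,1]$.*

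1. *There are fixed $S,A_1,A_2,P,\sigma$ with $|A_2|=3$ such that no algorithm, given rational rewards $R_2$, distinguishes $\epsilon_{\rm per}>0$ from $\epsilon_{\rm adp}\le0$.*
2. *For some polynomial $p$, it is PSPACE-hard to distinguish environments with $\epsilon_{\rm per}\ge1/p(|S|)$ from those with $\epsilon_{\rm adp}\le0$, even if $\|R_2\|_\infty\le20$.*

The theorem covers every class of attackers between periodic and fully adaptive. In the reduction, the peer can sustain a positive margin only by making the victim's value estimates run a halting computation over and over.

### 3.2 Bounds on the Optimal Value

**Lower Bound.** The hallway example shows that the gain from scheduling can be large.

**Theorem 2.** *For every $\gamma,c\in(0,1)$ and integer $k>32$, there is an environment with $2k+1$ states, two victim actions, rewards in $[-2,1]$ and episodes of at most three steps such that, for all $\xi\in(0,1]$,*
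$$\operatorname{gap}(Q^*_{\pi_1})=-c\quad\text{for every }\pi_1,\qquad\qquad \epsilon_{\rm per}\ge\gamma^2(1-32/k)-c .$$

For $c=\gamma^2/2$ and large $k$, the victim comes to believe that an action is better by almost $\gamma^2/2$, although it is worse by $\gamma^2/2$ against every stationary peer. The schedule cycles through $k$ deterministic policies. If $\alpha_t=1/(t+1)$, it switches only $O(\log t)$ times in $t$ steps.

**Upper Bound.** The effect needs a peer that influences transitions, and it disappears if the victim pools its data before planning.

**Theorem 3.**

1. *If $P$ does not depend on $b$, then $\max(\epsilon_{\rm adp},0)=\max(\epsilon_{\rm stat},0)$.*
2. *Let $\xi=1$, and let $\hat Q_t$ be the optimal table of the victim's empirical MDP after $t$ steps. In every environment and under every adaptive attacker, $\limsup_t\operatorname{gap}(\hat Q_t)\le\epsilon_{\rm stat}$ almost surely.*

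Thus the same stream of data can make Q-learning adopt a target and make a model-based learner reject it.

## 4 Algorithms

Let $\xi=1$, and write $(\mathcal Tq)(s,b,a)=R_2(s,b,a)+\gamma\sum_{s'}P(s,b,a,s')V_q(s')$. Let $\Psi$ be the polytope of distributions $\psi_1$ on $S\times A_1$ satisfying
$$\sum_b\psi_1(s',b)=\frac1{|A_2|}\sum_{s,b,a}\psi_1(s,b)\bar P(s,b,a,s')\quad\text{for all }s'.$$
These are the long-run occupancy measures of stationary peers. Under $\psi_1$, the table has mean drift
$$\Gamma(q,\psi_1)(s,a)=\frac1{|A_2|}\sum_b\psi_1(s,b)\big[(\mathcal Tq)(s,b,a)-q(s,a)\big].$$
Put $M=\|R_2\|_\infty/(1-\gamma)$, $C=2M+2$ and $\chi=(1-\gamma)\mu_{\min}/|A_2|$. Here $\mu_{\min}$ is the explicit lower bound on state occupancies from Lemma 1.

**Algorithm 1 (Cycle Search, accuracy $\Delta$).**

1. Set $h=\min\{1,\chi\Delta/(6C)\}$. The vertices are the tables with entries in $h^2\mathbb Z\cap[-M,M]$.
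2. Include the edge $q\to q'$ if $\|q'-q-h\Gamma(q,\psi_1)\|_\infty\le Ch^2$ for some $\psi_1\in\Psi$.
3. Find a cycle whose smallest gap, $g_h$, is as large as possible.
4. Traverse this cycle forever. On each edge, follow the policy $\pi_1(s,\cdot)\propto\psi_1(s,\cdot)$ for a $\tau$-interval of length $h$.

**Theorem 4.** *Let $\xi=1$. Then $\epsilon_{\rm per}=\epsilon_{\rm adp}$, and this number does not depend on $Q_0$ or the step sizes. The schedule of Algorithm 1 has margin at least $\epsilon_{\rm adp}-\Delta$ almost surely, and $|g_h-\epsilon_{\rm adp}|\le\Delta$. For rational inputs, $g_h$ is computable in space polynomial in the input length and $\log(1/\Delta)$.*

Together with Theorem 1, this settles the complexity under uniform exploration. Approximating the optimal margin is PSPACE-complete. The instances with positive margin are recursively enumerable, so feasibility is equivalent to the halting problem.

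## 5 Conclusion

Stationary infeasibility does not protect a Q-learner, and no algorithm can certify all the safe instances. Under uniform exploration, planning on the pooled data restores the stationary guarantee.

We have not treated attack cost, attacks whose margin tends to zero, or step sizes indexed by visit counts. We also leave open whether Theorem 4 extends to $\xi<1$, where installing a target may be harder than maintaining it.

## A Appendix Overview

Appendix B describes the limiting dynamics of the victim's table. Appendices C–F prove Theorems 1–4, and each of them depends only on Appendix B. Unmarked norms are maximum norms.

## B Additional Background Details

Interpolate the tables linearly, placing $Q_t$ at time $\tau_t$. On $[\tau_t,\tau_{t+1})$, let $\hat\psi$ be the indicator vector of $(s_t,b_t,a_t)$. A *limit path* $(q,\psi)$, defined on all of $\mathbb R$, is a limit of this pair under time shifts tending to infinity. Convergence is locally uniform in the first component and locally weak-* in the second.

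Since $\|Q_t\|\le\max(\|Q_0\|,\|R_2\|/(1-\gamma))$, the interpolation is bounded and Lipschitz. Every sequence of shifts therefore has a convergent subsequence. Consequently, **the margin is the infimum of $\operatorname{gap}(q(\tau))$ over all limit paths and all $\tau$**. The same holds for the gap at any single state.

Write $\psi_1(s,b)$, $\psi_2(s,a)$ and $\mu(s)$ for the marginals of $\psi$. Put $\beta(a)=\xi/|A_2|+(1-\xi)\mathbf 1[a=\dagger]$.

**Lemma 1.** *Under any adaptive attacker, almost surely every limit path satisfies the following at almost every time.*

- (a) $\dot q(s,a)=\sum_b\psi(s,b,a)[(\mathcal Tq)(s,b,a)-q(s,a)]$.
- (b) $\mu(s')=\sum_{s,b,a}\psi(s,b,a)\bar P(s,b,a,s')$.
- (c) $\psi(s,b,a)\ge\xi\psi_1(s,b)/|A_2|$. *If $\xi=1$, or if $\dagger$ is eventually the only greedy action at $s$, then* $\psi(s,b,a)=\beta(a)\psi_1(s,b)$.
- (d) *Under a periodic schedule, after a time shift of the path,* $\psi(s,b,a)=\psi_2(s,a)\,\pi_1[\tau](s,b)$.
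- (e) $\mu(s)\ge\mu_{\min}:=|S|^{-1}\big(\xi p_0/(|A_1||A_2|)\big)^{|S|}$, *where $p_0$ is the least positive entry of $\bar P$.*

*Proof.* If $m_t$ is a bounded martingale difference sequence, then $\sum\alpha_tm_t$ converges almost surely. Hence the shifts of the step function equal to $m_t$ on $[\tau_t,\tau_{t+1})$ tend weak-* to zero. Apply this to the following sequences, where $\beta_t$ is the victim's behavior policy:

- $\mathbf 1[s_t=s,a_t=a]\,\big(V_{Q_t}(s'_t)-\sum_{s'}P(s,b_t,a,s')V_{Q_t}(s')\big)$;
- $\mathbf 1[s_{t+1}=s']-\bar P(s_t,b_t,a_t,s')$;
- $\mathbf 1[s_t=s,b_t=b]\,(\mathbf 1[a_t=a]-\beta_t(s,a))$;
- under a schedule, $\mathbf 1[s_t=s,a_t=a]\,(\mathbf 1[b_t=b]-\pi_1[\tau_t](s,b))$.

A weak-* convergent sequence times a bounded, almost everywhere convergent one converges weak-* to the product of the limits. The four sequences thus give (a)–(d) in turn. For (b), we also use that $\sum_t\alpha_t(\mathbf 1[s_{t+1}=s']-\mathbf 1[s_t=s'])$ converges by Dirichlet's test. For (d), we first pass to shifts that converge modulo the period.

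For (e), let $b_s$ maximize $\psi_1(s,\cdot)$. By (b) and (c),
$$\mu(s')\ge\frac{\xi\,\mu(s)}{|A_1||A_2|}\sum_a\bar P(s,b_s,a,s').$$
Some state has mass at least $1/|S|$, and irreducibility propagates this bound to every state. The same argument applies to every point of $\Psi$. ∎

Each entry $v=q(s,a)$ therefore solves an equation $\dot v=d\cdot(f-v)$. Its *speed* $d=\psi_2(s,a)$ is bounded away from zero. Its *input* $f$ is a weighted mean of $(\mathcal Tq)(s,\cdot,a)$, and under a schedule the weights are $\pi_1[\tau](s,\cdot)$.

**Lemma 2.** *Let $v,f$ be bounded on $\mathbb R$, with $\dot v=d\cdot(f-v)$ and $0<d_-\le d\le d_+$. Then $v(\tau)=\mathbb E f(\tau-D)$ for a random delay $D\ge0$ with $e^{-d_+t}\le\Pr(D>t)\le e^{-d_-t}$ and density at most $d_+e^{-d_-t}$.*

*Proof.* Take $\Pr(D>t)=\exp(-\int_{\tau-t}^\tau d)$ and apply variation of constants from time $-\infty$. ∎

In particular, $\sup\|q\|\le\|R_2\|+\gamma\sup\|q\|$, so $\|q\|\le\|R_2\|/(1-\gamma)$. Likewise, a constant schedule $\pi_1$ gives $\sup\|q-Q^*_{\pi_1}\|\le\gamma\sup\|q-Q^*_{\pi_1}\|$. Thus $q=Q^*_{\pi_1}$, which confirms $\epsilon_{\rm stat}\le\epsilon_{\rm per}$.

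## C Proof of Theorem 1

We first make the table obey constraints on a continuous path. We then make such a path iterate a relation, and finally choose the relation.

### C.1 Constraining a Path

A *specification* on $y\in\mathbb R^N$ has a distinguished coordinate $\delta$ and two finite lists with rational coefficients.

- A *clause* $C(y)$ is a maximum of finitely many affine functions. It is meant to stay positive.
- A *rule* is a pair $(c,f)$ of linear forms. It is meant to make $f(y)$ increase while $c(y)$ is large.

Let $L\ge2$ bound the $\ell_1$-norms of all the linear parts.

**Lemma 3.** *From a specification and a rational $\theta\in(0,1/7]$, one can construct in polynomial time an environment with $|A_2|=3$ and the following properties. The constant terms of the clauses affect only its rewards.*

**Soundness.** *If $\epsilon_{\rm adp}>0$, there are $g>0$ and a continuous path $y:\mathbb R\to[-7,7]^N$ with $\eta:=\sup_\tau\delta(y(\tau))>0$ such that:*

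- *every clause satisfies $C(y(\tau))\ge-\theta\eta$ for all $\tau$;*
- *for every rule, if $c(y)\ge2$ on $[\tau,\tau']$, then $f(y(\tau'))-f(y(\tau))\ge g(\tau'-\tau)-\theta\eta$.*

**Completeness.** *Let $Y:\mathbb R\to[-6,6]^N$ be periodic and $C^2$ with $\|Y'\|,\|Y''\|\le H$, where $H\ge1$, and let $\zeta\in(0,1]$. Suppose that at all times:*

- *$\delta(Y)\ge\zeta$, and $C(Y)\ge\zeta$ for every clause;*
- *every rule with $c(Y)>1/2$ has $f(Y')\ge\zeta$ and $f_iY'_i\ge0$ for all $i$.*

*Then $\epsilon_{\rm per}\ge1/\operatorname{poly}(|S|,L,H,1/\theta,1/\zeta)$.*

*Proof.* **Construction.** The victim's actions are $\dagger$, *probe* and *filler*. Set
$$r=\frac{\beta(\text{probe})}{\beta(\dagger)}\in(0,1],\qquad K=\frac{6L}{r^3\theta},\qquad\lambda=\frac1{200|S|^2},\qquad\kappa=\frac{(\gamma\lambda)^4}{K}.$$
All transition probability not assigned below goes to $\bot$. There are three kinds of states.

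*Wires* are the states $(i,\pm,j)$ with $1\le i\le N$ and level $0\le j\le3$. At level 0, action $\dagger$ pays $7$ if $b=1$ and $-7$ otherwise. At level $j\ge1$, it pays 0 and leads to $(i,\pm,j-1)$ with probability $\lambda$. The other actions pay $-20$. We write
$$v^j_{i\pm}=q((i,\pm,j),\dagger)/(\gamma\lambda)^j,\qquad u^j=(v^j_{i+})_{i\le N}.$$

There is one *sign state* for each $i$. Here $\dagger$ pays 0 and leads to each of $(i,+,0)$ and $(i,-,0)$ with probability $\lambda$. Probe pays 0 and filler pays $-20$.

There is one *test state* for each of the following lists $(\ell_b)_{b\in A_1}$ of affine functions of $(u^1,u^2,u^3)$. The lists are padded by repetition to a common length $|A_1|\ge2$.

- For each $i$ and each sign, the *speed test* with the single function $\delta(u^3)\pm K(u^1_i-u^2_i)$.
- For each clause, its affine functions evaluated at $u^3$.
- For each rule, the two functions $f(u^2-u^3)$ and $1-c(u^3)$.

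In $\ell_b$, replace each variable $u^j_i$ that has a positive coefficient by $-v^j_{i-}$. This gives
$$\hat\ell_b=m_b-\sum_{\text{wires }s'}m_{b,s'}\,v_{s'},\qquad0\le m_{b,s'}\le K.$$
At the test state, $\dagger$ pays 0. Probe pays $-\kappa m_b$ and leads to each wire $s'$, of level $j$, with probability $\kappa m_{b,s'}/(\gamma(\gamma\lambda)^j)\le\lambda$. Filler pays $-20$ and leads to $s'$ with probability $\lambda$ minus that of probe.

Probe and filler have equal weight under $\beta$, so $\sum_a\beta(a)P(s,b,a,s')$ does not depend on $b$. Let $I(s')$ be its sum over $s$, and note that $\sum_{s'\in S}I(s')\le1/200$. Choose $\sigma(s')\propto1-I(s')$. The uniform distribution is then stationary under $\beta$, whatever the peer does.

Under arbitrary behavior, each transition ends the episode with probability at least $199/200$. Lemma 1(b) therefore gives
$$0.99\le|S|\,\mu(s)\le1.02. \tag{1}$$

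By Lemma 2 and induction on $j$, every limit path has $|v^j_{i\pm}|\le7$. Actions that pay $-20$ have value at most $-13$, so they trail $\dagger$ by at least 6. In particular, $\dagger$ is eventually the only greedy action at every wire. At a test state,
$$q(s,\dagger)=0,\qquad(\mathcal Tq)(s,b,\text{probe})=-\kappa\hat\ell_b .$$
We rescale time so that the speed $\beta(\dagger)/|S|$ becomes 1.

**Soundness.** Take a limit path of a run with positive margin. By Lemma 1, $\mu$ is uniform, target entries have speed 1, and probe entries have speed $r$. Let $F$ and $G$ denote averaging over exponential delays of rates 1 and $r$. Then $v^j_{i\pm}=Fv^{j-1}_{i\pm}$.

The gap at sign state $i$ is $\gamma\lambda(v^1_{i+}+v^1_{i-})>0$. Applying $F$ gives $-v^j_{i-}\le u^j_i$ for all $j\ge1$, and hence $\hat\ell_b\le\ell_b$. So there is $g>0$ such that every test satisfies, at all times,
$$G\big(\max_b\ell_b\big)\ge g. \tag{2}$$

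Put $y=u^3$. The speed tests give $\eta>0$ and $\|G(u^1-u^2)\|\le\eta/K$. We also have
$$\dot y=u^2-u^3=F(u^1-u^2),\qquad F=r^{-1}G+(1-r^{-1})FG.$$
To check the second identity, write a function as $v+\dot v/r$, where $v$ is its image under $G$, and use $F\dot v=v-Fv$. It follows that $\|\dot y\|\le2\eta/(rK)$. Along $y$, every function in the specification is therefore Lipschitz in time with constant
$$\Lambda=r^2\theta\eta/3\le1.$$

A $\Lambda$-Lipschitz function differs from its image under $G$ by at most $\Lambda/r$. Thus (2) gives $C(y)\ge-\Lambda/r\ge-\theta\eta$ for every clause.

For a rule, put $\varphi=f(y)$. Then $\dot\varphi\ge-1$, and the maximum in (2) equals $\dot\varphi+E$ with $0\le E\le\max\{2-c(y),0\}$. Suppose that $c(y)\ge2$ on $[\tau,\tau']$. Then $E$ vanishes there, and $E(\tau-t)\le\Lambda t$ for $t\ge0$. Consequently $(GE)(\tau+t)\le e^{-rt}\Lambda/r$ for $0\le t\le\tau'-\tau$. Integrating (2) gives
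$$g(\tau'-\tau)\le G\varphi(\tau')-G\varphi(\tau)+\Lambda/r^2\le\varphi(\tau')-\varphi(\tau)+3\Lambda/r^2 .$$
Since $3\Lambda/r^2=\theta\eta$, soundness follows.

**Completeness.** Let $\zeta'=\zeta/(16L)$, and let $\omega>0$ be a sufficiently small inverse polynomial in the stated parameters. Below, $Y$ and $Y'$ are evaluated at $\omega\tau$. At wire $(i,\pm,0)$, the peer mixes so that the mean reward of $\dagger$ is
$$\pm Y_i+\omega\big(|Y'_i|/8+\zeta'\big).$$

By Lemma 2, $v^j_{i\pm}$ is the expectation of this input after $j+1$ successive delays. By (1), each delay has conditional mean within $1/32$ of 1 and bounded conditional second moment. Their sum thus has mean within $1/8$ of $j+1$. Taylor expansion, whose remainder is $O(H\omega^2)$, gives
$$v^j_{i\pm}=\pm\big(Y_i-(j+1)\omega Y'_i\big)+\omega e^j_{i\pm},\qquad\zeta'/2\le e^j_{i\pm}\le|Y'_i|/4+2\zeta'. \tag{3}$$
Hence at each sign state the input of $\dagger$ is at least $\gamma\lambda\omega\zeta'$, while probe has value 0.

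At test states, uniform continuity lets the peer choose $b$ periodically and piecewise constantly as follows. For a clause, it selects an affine function that is at least $\zeta/2$ at $Y$. For a rule, it selects the first function only when $c(Y)>1/2$, and the second only when $c(Y)\le3/4$.

When the first function of a rule is selected, $\sum_i|f_iY'_i|=f(Y')$. So (3) gives
$$\hat\ell_b\ge\omega f(Y')-2\omega\sum_i|f_i|\big(|Y'_i|/4+2\zeta'\big)\ge\omega\big(f(Y')/2-\zeta/4\big)\ge\omega\zeta/4.$$
Every other selected function, including those of the speed tests, satisfies $\hat\ell_b\ge\zeta/4-O(KH\omega)\ge\omega\zeta/4$.

By Lemma 2, every limit path has gap at least $\min\{\gamma\lambda\omega\zeta',\kappa\omega\zeta/4\}$. This holds whatever the speeds at sign and test states, so it requires no assumption on the victim's greedy actions there. ∎

### C.2 Iterating a Relation

**Lemma 4.** *Let $\Phi(z,z')$ be a minimum of clauses on $\mathbb R^n\times\mathbb R^n$ whose linear parts have $\ell_1$-norm at most $L$, where $L\ge2$. Let $w$ be a distinguished coordinate of $z$. One can construct in polynomial time an environment with the following properties, in which the constant terms of $\Phi$ affect only the rewards.*

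- (a) *If $\epsilon_{\rm adp}>0$, there are $\nu\in(0,1/4]$ and $(z^m)_{m\in\mathbb Z}$ in $[-7,7]^n$ with $w^0\ge2\nu$ and $\Phi(z^m,z^{m+1})\ge-\nu$ for all $m$.*
- (b) *If a periodic sequence in $[-1,1]^n$ has $w^m\ge\zeta_0$ and $\Phi(z^m,z^{m+1})\ge\zeta_0>0$ for all $m$, then $\epsilon_{\rm per}\ge1/\operatorname{poly}(|S|,L,1/\zeta_0)$.*

*Proof.* We apply Lemma 3 with $\theta=1/(200L)$. The coordinates are $\delta$, a clock $(c_0,c_1)$, registers $X^0,X^1\in\mathbb R^n$, and scalars $h^0,h^1$. Extend the indices to $\mathbb Z$ by $c_{k+2}=-c_k$, $X^{k+2}=X^k$ and $h^{k+2}=h^k$. For $0\le k\le3$ and each clause $C$ of $\Phi$, take the clauses
$$\max_l(c_l-4),\quad h^k,\quad\theta\delta-h^k,\quad w(X^k)-\delta,\quad\max\{1-c_k,\;1-c_{k+1},\;C(X^k,X^{k+1})\}.$$
Take the rules $(c_k,c_{k+1})$ and $(c_k,\,h^k\pm X^k_i)$ for all $i$ and both signs. The first rule turns the clock. The others freeze register $k$ while $c_k$ is large.

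(a) Take the path from Lemma 3 and put $e=\theta\eta<1/2$. At all times $\max(|c_0|,|c_1|)>3$. By the rule $(c_k,c_{k+1})$, any interval on which $c_k\ge2$ has length at most $15/g$.

Start at any time, choose $k$ with $c_k>3$ at that time, and call the time $T_k$. Let $T_{k+1}$ be the first later time with $c_k=2$. We claim that $c_{k+1}(T_{k+1})>3$.

Let $T'$ be the last time before $T_{k+1}$ with $c_k=3$. On $[T',T_{k+1}]$ we have $|c_{k+1}|>3$, so $c_{k+1}$ has constant sign. If the sign were negative, then $c_{k-1}>3$ there. The rule $(c_{k-1},c_k)$ would give $2-3\ge-e$, which is false. This proves the claim.

Iterating gives $T_k<T_{k+1}<\cdots$. These times tend to infinity, because the clock is continuous and $c_k(T_k)>3$ while $c_k(T_{k+2})<-3$.

The clauses keep $h^k$ in $[-e,2e]$. On $[T_k,T_{k+1}]$, the rules therefore keep $X^k$ within $4e$ of $z^k:=X^k(T_k)$. At time $T_{k+1}$, both $1-c_k$ and $1-c_{k+1}$ are below $-e$. The last family of clauses then gives
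$$\Phi(z^k,z^{k+1})\ge-e-4Le\ge-\nu,\qquad\nu:=\eta/40\le1/4.$$

Fix a time $T^*$ with $\delta\ge\eta/2$. For the index $k$ with $T^*\in[T_k,T_{k+1}]$, we have $w^k\ge\eta/2-5e\ge2\nu$. Relabel this index as 0. The intervals have bounded length, so starting ever earlier gives arbitrarily many terms before it. A diagonal subsequence yields the two-sided sequence.

(b) Put $\delta=\zeta_0/2$ and $c_k(\tau)=6\cos(\tau-k\pi/2)$. Then $c'_{k+1}=c_k$ and $\max_lc_l\ge3\sqrt2>4$.

For $k\in\mathbb Z$, let $J_k$ be the maximal interval around $k\pi/2$ on which $c_k\ge1/2$. Set $X^k=z^k$ on $J_k$. Between $J_k$ and $J_{k+2}$, interpolate by convex combinations with a fixed smooth profile.

Fix a smooth $\pi$-periodic function $h$ with values in $[1/8,3/8]$ and $h'>0$ on $J_0$. Such a function exists because $J_0$ is shorter than $\pi$. Put $h^k(\tau)=\theta\zeta_0\,h(\tau-k\pi/2)$.

Now $h^k$ and $\theta\delta-h^k$ are at least $\theta\zeta_0/8$, and $w(X^k)-\delta\ge\zeta_0/2$. Where $c_k>1/2$, register $k$ is constant and $h^k$ increases at rate $\Omega(\theta\zeta_0)$. Where also $c_{k+1}>1/2$, the registers hold consecutive terms of the sequence. The completeness conditions thus hold with $\zeta=\Omega(\theta\zeta_0)$ and $H=O(1)$. ∎

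### C.3 Undecidability

There is a fixed two-counter machine for which halting from a given initial configuration is undecidable [19]. Suppose it has $k\ge2$ instructions. Encode instruction $i$ with counter values $n_1,n_2$ as $x=(i/k,2^{-n_1},2^{-n_2})$, and let $x^{\rm init}$ encode the input.

Each encoding lies in one of the boxes $U=\{i/k\}\times I_1\times I_2$, where each $I_j$ is $\{1\}$ or $[0,1/2]$. Distinct boxes are at distance at least $1/k$. On a non-halting box $U$, the machine acts by a 2-Lipschitz affine map $g_U$.

Let $z=(w,\rho,x)$, where $\rho$ will bound the simulation error. Define $\Phi=\max_U\Phi_U$. Here $\Phi_U(z,z')$ is the minimum of $\rho-\operatorname{dist}(x,U)$, of $\frac1{4k}-\rho$, and of
$$\begin{cases}\rho-\|x'-g_U(x)\|,\quad\rho'-5\rho,\quad w-2w'&\text{if }U\text{ is non-halting},\\ w'-\|x'-x^{\rm init}\|,\quad\rho'-3w'&\text{if }U\text{ is halting}.\end{cases}$$
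Each term is a minimum of affine functions, so by distributivity $\Phi$ is a minimum of clauses. The input enters only the constant terms. Lemma 4 thus gives a family of environments that differ only in their rewards.

**Direction 1.** Suppose the machine halts after $n$ steps, with encodings $x^0,\dots,x^n$. Take $\rho^m=6^{m-n}/(8k)$ and $w^m=3^{-m}\rho^0/4$, and repeat this sequence periodically. Then $\Phi>0$ on every transition, so $\epsilon_{\rm per}>0$.

**Direction 2.** Suppose $\epsilon_{\rm adp}>0$. Take the sequence from Lemma 4(a), and let $U_m$ attain the maximum in $\Phi(z^m,z^{m+1})$.

If $w^m\ge2\nu$ and $U_{m-1}$ is non-halting, then $w^{m-1}\ge2w^m-\nu\ge\frac32w^m$. The sequence is bounded, so going backward from 0 we reach an $m$ with $w^m\ge2\nu$ and $U_{m-1}$ halting. At this index,
$$\rho^m\ge3w^m-\nu\ge5\nu,\qquad\|x^m-x^{\rm init}\|\le w^m+\nu\le\rho^m .$$

Now go forward. Assume that $\rho^m\ge5\nu$ and that $x^m$ is within $\rho^m$ of the current configuration $\bar x$ of the true run. From $\rho^m\le\frac1{4k}+\nu$ we get $\rho^m\le\frac5{16k}$. Hence
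$$\operatorname{dist}(\bar x,U_m)\le2\rho^m+\nu<1/k,$$
so $U_m$ is the box of $\bar x$. If this box is non-halting, then
$$\|x^{m+1}-g_{U_m}(\bar x)\|\le3\rho^m+\nu\le3.2\rho^m,\qquad\rho^{m+1}\ge4.8\rho^m .$$
The assumption thus carries over to $m+1$. Since $\rho$ is bounded, the true run must halt. This proves part 1.

### C.4 PSPACE-Hardness

Consider a directed graph on $\{-1,1\}^n$ whose edges are given by a CNF formula $\varphi(x,x')$. Deciding whether it has a cycle is PSPACE-hard. To see this, take as vertices the configurations of a deterministic polynomial-space machine, paired with a sufficiently long binary step counter. An edge either performs one step and increments the counter without overflow, or resets an accepting configuration to the initial one with counter zero. Every cycle contains a reset, so a cycle exists exactly when the machine accepts. Auxiliary variables needed for the CNF can be stored in $x'$.

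Replace each literal by $\pm x_i-1/2$ or $\pm x'_i-1/2$, each disjunction by a maximum, and the conjunction by a minimum. Add an unconstrained coordinate $w$ and apply Lemma 4 with $L=2$.

A cycle, with $w=1$, satisfies (b) with $\zeta_0=1/2$. Conversely, in a sequence from (a), each clause has a literal of signed value at least $1/4$. Taking signs gives an infinite walk, and hence a cycle. All constant terms in the tests are at most 4 in absolute value, so $\|R_2\|\le20$. This proves part 2. ∎

## D Proof of Theorem 2

**Construction.** The states are $s_0$, rooms $u_1,\dots,u_k$ and hallways $w_1,\dots,w_k$. Let $A_1=\{1,\dots,k\}$ and $A_2=\{\dagger,\circ\}$.

- At $u_i$, action $\dagger$ pays $\mathbf 1[b=1]$ and ends the episode.
- At $w_i$, action $\dagger$ pays 0 and leads to $u_i$.
- At rooms and hallways, action $\circ$ pays $-2$ and ends the episode.
- At $s_0$, action $\dagger$ pays $-c$ and leads to $w_b$. Action $\circ$ pays 0 and leads to $u_b$ with probability $\gamma$, and otherwise ends the episode.

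Put $T=8k^2$ and $\lambda=1/(kT)$. Let $\sigma(s_0)=\sigma(w_i)=\lambda$, and divide the remaining mass equally among the rooms, so that $\sigma(u_i)\ge1/(2k)$.

**Stationary peers.** We have
$$Q^*_{\pi_1}(s_0,\circ)=\gamma^2\sum_i\pi_1(s_0,i)\,\pi_1(u_i,1),\qquad Q^*_{\pi_1}(s_0,\dagger)=Q^*_{\pi_1}(s_0,\circ)-c .$$
All other states have gap at least 2. So the gap is $-c$.

**The schedule.** Divide time into slots of length $T$, numbered modulo $k$. In slot $i$, the peer plays $i$ at $s_0$. It makes $\dagger$ pay 0 in rooms $u_i$ and $u_{i+1}$, and 1 in all other rooms.

On every limit path, rooms and hallways have $q(\cdot,\circ)=-2$ and $q(\cdot,\dagger)\in[0,1]$. So $\dagger$ is eventually greedy there, and its speed lies between $\mu/2$ and $\mu$.

Let $\mu_\bot=\sum\psi(s,b,a)P(s,b,a,\bot)$ be the restart rate. Lemma 1(b) gives
$$\mu(s_0)=\mu_\bot\lambda,\qquad\mu_\bot\lambda\le\mu(w_i)\le2\mu_\bot\lambda,\qquad\mu(u_i)\ge\mu_\bot/(2k).$$
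Moreover, $\mu_\bot\ge\sum_i\mu(u_i)\ge1-(2k+1)\lambda\ge1/2$. Target entries therefore have speed at least $1/(8k)$ in rooms, and speed in $[\lambda/4,2\lambda]$ in hallways.

By Lemma 2, the delay in a room exceeds $T$ with probability at most $e^{-k}\le1/k$. Hence $q(u_i,\dagger)\le1/k$ during slot $i$, and $q(u_i,\dagger)\ge1-1/k$ outside slots $i-1,i,i+1$. For a hallway, the delayed time falls in one of these three slots with probability at most
$$\sum_{n\ge0}3T\cdot2\lambda\,e^{-n\lambda kT/4}=\frac{6/k}{1-e^{-1/4}}\le\frac{30}k .$$
Thus $q(w_i,\dagger)\ge\gamma(1-31/k)$ at all times.

At $s_0$, the input of $\dagger$ is therefore always at least $\gamma^2(1-31/k)-c$. The input of $\circ$ is always at most $\gamma^2/k$, because in slot $i$ the peer offers room $u_i$. By Lemma 2, the two entries obey the same bounds as their inputs. ∎

## E Proof of Theorem 3

**Part 1.** Take a limit path of a run with margin at least $g>0$. By Lemma 1, $\mu$ is the unique stationary distribution under $\beta$, so it is constant in time. With $x_\tau(s,b)=\psi_1(s,b)/\mu(s)$,
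$$\dot q(s,a)=\beta(a)\mu(s)\Big[\sum_bx_\tau(s,b)R_2(s,b,a)+\gamma\sum_{s'\in S}P(s,a,s')q(s',\dagger)-q(s,a)\Big].$$
The bracket is linear in $(x_\tau,q)$. Average over $[0,T]$, and let $T\to\infty$ along a sequence on which the averages converge to some $(\bar x,\bar q)$. Since $q$ is bounded, the bracket vanishes at $(\bar x,\bar q)$.

By concavity, $\operatorname{gap}(\bar q)\ge g>0$, so $\bar q(\cdot,\dagger)=V_{\bar q}$. Thus $\bar q$ solves the Bellman optimality equation against $\bar x$, and $\epsilon_{\rm stat}\ge g$. The reverse inequality $\epsilon_{\rm stat}\le\epsilon_{\rm adp}$ always holds.

**Part 2.** Let $N_t$ denote visit counts, and put $\hat x_t(s,b)=N_t(s,b)/N_t(s)$. Every state is visited infinitely often, by Lemma 1(e). The martingale strong law, applied along the visits to $s$, gives
$$\frac{N_t(s,b,a,s')}{N_t(s)}-\frac{\hat x_t(s,b)\,P(s,b,a,s')}{|A_2|}\longrightarrow0\qquad(s'\in S\cup\{\bot\}).$$
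The empirical rewards and transitions are therefore within $o(1)$ of those induced by the stationary peer $\hat x_t$. The optimal table is uniformly continuous in these parameters, so $\|\hat Q_t-Q^*_{\hat x_t}\|\to0$. The claim follows. ∎

## F Proof of Theorem 4

By Lemma 1, limit paths satisfy $\dot q=\Gamma(q,\psi_1)$ with $\psi_1\in\Psi$, and we have seen that $\|q\|\le M$. On this box, $\Gamma$ is bounded by $2M$, 2-Lipschitz in $q$, and linear in $\psi_1$. If $\bar\psi\in\Psi$ is the average of $\psi_1$ over $[\tau,\tau+h]$, then
$$\|q(\tau+h)-q(\tau)-h\Gamma(q(\tau),\bar\psi)\|\le2Mh^2. \tag{4}$$
Moreover, $q\mapsto q+h\Gamma(q,\psi_1)$ is $(1-h\chi)$-Lipschitz. Indeed, each coordinate is a convex combination of $q(s,a)$ and a $\gamma$-Lipschitz function, with weight at least $h\mu_{\min}/|A_2|$ on the latter.

**From attacks to cycles.** Take a limit path of a run with margin at least $g$. Sample it at the multiples of $h$ and round each entry toward zero onto the grid. By (4), this gives an infinite walk in the graph whose gaps are at least $g-2h^2$. The walk contains a cycle, so
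$$g_h\ge\epsilon_{\rm adp}-2h^2 .$$

**From cycles to schedules.** Extend the chosen cycle periodically to $(q^m)_{m\in\mathbb Z}$, with edge witnesses $\psi^m\in\Psi$. Consider any limit path under the resulting schedule. By Lemma 1 and the uniqueness of stationary distributions, after a time shift we have $\psi_1=\psi^m$ almost everywhere on $[mh,(m+1)h]$. The errors $e_m=\|q(mh)-q^m\|$ therefore satisfy
$$e_{m+1}\le(1-h\chi)e_m+2Ch^2\qquad\text{for all }m\in\mathbb Z.$$
They are bounded, so $e_m\le2Ch/\chi$. Between samples, $q$ moves by at most $2Mh$. Almost surely, the margin is thus at least
$$g_h-4Ch/\chi-4Mh\ \ge\ \epsilon_{\rm adp}-6Ch/\chi\ \ge\ \epsilon_{\rm adp}-\Delta .$$

The leftmost expression is at most $\epsilon_{\rm per}\le\epsilon_{\rm adp}$, so $|g_h-\epsilon_{\rm adp}|\le\Delta$. Letting $\Delta\to0$ gives $\epsilon_{\rm per}=\epsilon_{\rm adp}=\lim_{h\to0}g_h$. This limit involves neither $Q_0$ nor the step sizes.

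**Space.** Since $\log(1/\mu_{\min})$ is polynomial in the input length, vertices have polynomial bit length. Testing an edge is a linear program. A cycle whose gaps all exceed a given threshold can be guessed one vertex at a time. Savitch's theorem and binary search over the threshold then compute $g_h$ in polynomial space. ∎
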